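\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{cor}{section}

\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\title{Catalan Functions, Hankel Determinants and Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unshifted and once shifted Hankel determinants of the Catalan numbers equal one. We evaluate them for the Catalan functions, which solve the Riccati system of the directed chain game with horizon $T$, in terms of the three largest eigenvalues of a real Wishart matrix. With unit running cost and in the range $T\ge\log m$, the determinant involving $m$ players passes from $0$ to $1$ near $T=m$, with a Tracy--Widom type profile of width $m^{1/3}$. For the periodic network of $N$ players with fixed terminal cost, we find the asymptotic ratio of its determinants to those of the chain, uniformly in $m\le N$ and $T$. The ratio tends to one uniformly in $T$ if and only if $m=o(\sqrt N)$. For $m\gg\sqrt N$ a second transition, of width $\sqrt N$, appears.
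\end{abstract}

\bigskip

{\bf Keywords:} Catalan functions, Hankel determinants, Riccati equation for periodic network, Wishart matrices, Tracy--Widom distributions

\section{Introduction}

The Catalan numbers $C_j=\frac1{j+1}\binom{2j}{j}$, $j\ge0$, form the only sequence with
\begin{equation}\label{eq:one}
\det(C_{i+j})_{0\le i,j<n}=\det(C_{i+j+1})_{0\le i,j<n}=1,\qquad n\ge1
\end{equation}
(see Aigner \cite{Aigner}). In this paper we ask what becomes of \eqref{eq:one} for the Catalan functions of Feng, Fouque and Ichiba \cite{FFI1,FFI2}. These deform the Catalan numbers through the finite horizon of a stochastic differential game, and the periodic version of the game deforms them further.

We recall the two Riccati systems. Given $\varepsilon>0$, $c\ge0$ and $T>0$, the \emph{Catalan functions} $\varphi^i_t$, $i\ge0$, $0\le t\le T$, solve
\begin{equation}\label{eq:chain}
\dot\varphi^i_t=\sum_{j=0}^i\varphi^j_t\varphi^{i-j}_t-\varepsilon(\delta_{i0}-\delta_{i1}),\qquad \varphi^i_T=c(\delta_{i0}-\delta_{i1}).
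\end{equation}
In the open-loop Nash equilibrium on the infinite directed chain, player $i$ uses the drift $-\sum_j\varphi^j_tX^{i+j}_t$. On the periodic network of $N\ge2$ players the gains $\phi^i_t$, $i\in\mathbb Z/N\mathbb Z$, solve
\begin{equation}\label{eq:ring}
\dot\phi^i_t=\sum_{j=0}^{N-1}\phi^j_t\phi^{i-j}_t-\varepsilon(\delta_{i0}-\delta_{i1}),\qquad \phi^i_T=c(\delta_{i0}-\delta_{i1}).
\end{equation}
We take $\varepsilon=1$ and $t=0$ throughout. For general values, divide the solutions by $\sqrt\varepsilon$ and replace $(T,c)$ by $(\sqrt\varepsilon\,(T-t),c/\sqrt\varepsilon)$. Put
\[
C_j(T):=-2\cdot4^j\varphi_0^{j+1},\qquad C^N_j(T):=-2\cdot4^j\phi_0^{j+1}.
\]
For $m=2n+r\ge2$ with $r\in\{0,1\}$, define
\begin{equation}\label{eq:D}
D_m(T):=\det\big(C_{i+j+r}(T)\big)_{0\le i,j<n},\qquad
D^N_m(T):=\det\big(C^N_{i+j+r}(T)\big)_{0\le i,j<n},
\end{equation}
the latter for $m\le N$. Up to a constant factor, these are the determinants of the gains with which the first $n$ of $m$ consecutive players respond to the last $n$. The argument $T=\infty$ denotes the limit $T\to\infty$. Thus $C_j(\infty)=C_j$, and \eqref{eq:one} says that $D_m(\infty)=1$.

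Our main results are the following four propositions. The first is an exact formula. Let $X$ be an $(m+1)\times m$ matrix of independent standard real Gaussian variables. Let $y_1>\dots>y_m$ be the eigenvalues of the Wishart matrix $X^{\mathsf T}X/4$, with $y_3:=0$ if $m=2$. Let $\mathfrak e$ be an exponential variable of mean one, independent of everything else.

\begin{prop}\label{prop:exact}
For all $m\ge2$, $T>0$ and $c\ge0$, with $T':=T+c\,\mathfrak e/2$,
\begin{equation}\label{eq:exact}
\begin{split}
D_m(T)=\Big(\frac{1+\varphi^0_0}{2}\Big)^m\Big[&\PP(y_1\le T)+2\,\PP(y_2\le T,\ T'<y_1)\\
&+4\,\PP(y_3\le T<y_2\le T'<y_1)\Big].
\end{split}
\end{equation}
\end{prop}

Let $\chi_1>\chi_2>\chi_3$ be the three largest points of the soft edge limit of the Gaussian orthogonal ensemble. Let $F_1(s)=\PP(\chi_1\le s)$ and $F_2(s)$ be the orthogonal and unitary Tracy--Widom distribution functions. Set $\sigma_m:=(m/4)^{1/3}$ and, for $b\ge0$,
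\[
\mathcal F(s,b):=F_1(s)+2\,\PP(\chi_2\le s,\ s+b\mathfrak e<\chi_1)+4\,\PP(\chi_3\le s<\chi_2\le s+b\mathfrak e<\chi_1).
\]

\begin{prop}\label{prop:TW}
We have
\begin{equation}\label{eq:TW}
\lim_{m\to\infty}\ \sup_{T\ge\log m,\ c\ge0}\ \Big|D_m(T)-\mathcal F\Big(\frac{T-m}{\sigma_m},\frac{c}{2\sigma_m}\Big)\Big|=0 .
\end{equation}
Uniformly in $s$, the function $\mathcal F(s,b)$ tends to $\mathcal F(s,0)=F_2(s)/F_1(s)$ as $b\to0$, and to $F_1(s)$ as $b\to\infty$. In particular, $D_m(m+s\sigma_m)\to F_2(s)/F_1(s)$ for fixed $c$ and $s$.
\end{prop}

The periodic system requires heat kernels. For $0<a<\infty$ let $\lambda_a$ be the measure with mass $\pi/a$ at each point $u_j=\pi(j+\frac12)/a$, $j\ge0$, and let $\lambda_\infty$ be Lebesgue measure on $(0,\infty)$. For finite $x\in[0,a]$ define
\begin{equation}\label{eq:E}
K_a(s,s'):=\frac2\pi\int e^{-u^2}\cos(su)\cos(s'u)\,\lambda_a(\dd u),\qquad E_a(x):=\det(I-K_a)_{L^2(0,x)} .
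\end{equation}
Here $K_a$ is the heat kernel on $(0,a)$, reflected at $0$ and absorbed at $a$. Its eigenvalues on $L^2(0,x)$ are summable and lie in $[0,1)$, so $0<E_a(x)\le1$.

\begin{prop}\label{prop:ring}
Fix $c\ge0$. As $N\to\infty$, uniformly in $2\le m\le N$ and $0<T<\infty$,
\begin{equation}\label{eq:ringasym}
\frac{D^N_m(T)}{D_m(T)}=(1+o(1))\,\frac{E_a(x)}{E_a(a)},\qquad a:=\frac{T}{\sqrt N},\quad x:=\frac{(T-m)^+}{\sqrt N}.
\end{equation}
\end{prop}

Finally, put
\[
\kappa:=\frac{\zeta(3/2)}{2\sqrt\pi},\qquad
\kappa_0:=\frac1{4\pi}\sum_{l\ge1}\frac1l\Big(\sum_{p=1}^{l-1}\frac1{\sqrt{p(l-p)}}-\pi\Big),\qquad
\Lambda(x):=\tfrac12e^{\kappa x-\kappa_0}E_\infty(x).
\]

\begin{prop}\label{prop:two}
Fix $c\ge0$, and let $N\to\infty$ with $2\le m=m(N)\le N$.

{\rm(i)} $\sup_{T>0}|D^N_m(T)/D_m(T)-1|\to0$ if and only if $m/\sqrt N\to0$.

{\rm(ii)} If $m/\sqrt N\to\infty$, then $\log D^N_m(\infty)=\kappa m/\sqrt N+\kappa_0+o(1)$ and, uniformly in $T\ge\log m$,
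\begin{equation}\label{eq:two}
\frac{D^N_m(T)}{D^N_m(\infty)}=\frac{F_2}{F_1}\Big(\frac{T-m}{\sigma_m}\Big)\cdot\Lambda\Big(\frac{(T-m)^+}{\sqrt N}\Big)+o(1).
\end{equation}
Moreover, $\Lambda(x)\to1$ as $x\to\infty$.
\end{prop}

In \eqref{eq:two} the Tracy--Widom transition ends at the level $\Lambda(0)\approx0.94$, and the remaining distance to $1$ is covered on the wider scale $\sqrt N$. The function $E_\infty$ governing this second transition is the bulk gap probability of the real eigenvalues of real Ginibre matrices (Appendix \ref{app:Gin}).

Propositions \ref{prop:exact} and \ref{prop:TW} are proved in Section \ref{sec:W}. The key step is the identity \eqref{eq:key} in an exterior algebra, whose right side stops at degree two. This is why three eigenvalues suffice. Propositions \ref{prop:ring} and \ref{prop:two} are proved in Section \ref{sec:S}, from the Fredholm determinant formula \eqref{eq:holes}.

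The convergence theorem of \cite{FFI2} gives $D^N_m(T)\to D_m(T)$ for fixed $m$ and $T$. We know of no earlier study of the determinants \eqref{eq:D}. The closest work concerns point-to-line last passage percolation. Bisi and Zygouras \cite[Theorem 4.1]{BZ} express its distribution by a determinant which, for equal parameters and up to normalization, is our $D_{2n}$ in the limit $c\to\infty$. That distribution is the law of a largest Wishart eigenvalue; see Baik and Rains \cite{BR}, Nguyen and Remenik \cite{NR}, and FitzGerald and Warren \cite{FW}. For even $m$, the limit $c\to\infty$ of \eqref{eq:exact}, where only the first probability survives, can therefore be read from these papers. Our formula covers every finite terminal cost, and Propositions \ref{prop:ring} and \ref{prop:two} treat the periodic system.

Tracy--Widom limits of other discrete Hankel determinants were found by Forrester, Majumdar and Schehr \cite{FMS}, Liechty \cite{Liechty}, and Baik and Liu \cite{BL}. As in \cite{BL}, we compare a discrete measure with a continuous one by a contour integral. The constants $\kappa$ and $\kappa_0$ occur in the gap asymptotics of Derrida and Zeitak \cite{DZ} and Forrester \cite{Forrester}; see also FitzGerald, Tribe and Zaboronski \cite{FTZ}. The limit $\Lambda(x)\to1$ is their formula, which our proof recovers.

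\section{Wishart matrices and Riccati equations}\label{sec:W}

The generating function of \eqref{eq:chain} and the discrete Fourier transform of \eqref{eq:ring} satisfy the same scalar Riccati equation. Solving it gives (see \cite{FFI2})
\begin{equation}\label{eq:S}
S(z):=\sum_{l\ge0}\varphi^l_0z^l=k\,\frac{1-\rho(k)}{1+\rho(k)},\qquad k=\sqrt{1-z},\quad \rho(k):=\frac{1-ck}{1+ck}\,e^{-2Tk},
\end{equation}
and
\begin{equation}\label{eq:DFT}
\sum_{l=0}^{N-1}\phi^l_0z^l=S(z)\quad\text{whenever } z^N=1 .
\end{equation}
Note that $\rho(-k)=1/\rho(k)$, and that $|\rho(k)|\le e^{-2T\operatorname{Re}k}$ for $\operatorname{Re}k\ge0$. For $T=\infty$, both \eqref{eq:S} and \eqref{eq:DFT} hold with $\rho=0$.

We write $\Delta(k):=\prod_{i<j}(k_j-k_i)$, and $f_J:=\prod_{j\in J}f(k_j)$ for a function $f$ and a set $J\subset\{1,\dots,m\}$.

\begin{prop}\label{prop:alt}
As distinct positive numbers $k_1,\dots,k_m$ tend to $1$,
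\begin{equation}\label{eq:alt}
U(k):=\sum_{J\subset\{1,\dots,m\}}(-1)^{\binom{|J|}2}\rho_J\prod_{i\in J,\,j\notin J}\frac{k_j+k_i}{k_j-k_i}\ \longrightarrow\ (1+\rho(1))^mD_m(T).
\end{equation}
\end{prop}

\begin{proof}
For $f(z)=\sum_lf_lz^l$, let $W_f$ be the determinant whose $j$-th row consists of the first $m$ terms of $1,f,z,zf,z^2,z^2f,\dots$, evaluated at $z_j:=1-k_j^2$. As the $z_j$ tend to $0$, the ratio $W_f/\Delta(z)$ tends to the determinant of the Taylor coefficients of orders $0,\dots,m-1$ of these $m$ functions. Expanding along the columns of $1,z,\dots,z^{n+r-1}$, we get
\begin{equation}\label{eq:W}
W_f/\Delta(z)\longrightarrow\pm\det(f_{i+j+r+1})_{0\le i,j<n}.
\end{equation}
Here and below the signs depend only on $m$. By \eqref{eq:one} it follows that $W_S/W_{\sqrt{1-z}}\to D_m(T)$.

Column operations replace $z^p$ by $(1-z)^p=k^{2p}$, up to sign. The columns of $W_S$ then become $(k^l+\rho(k)(-k)^l)/(1+\rho(k))$, $0\le l<m$, and those of $W_{\sqrt{1-z}}$ become $k^l$. Hence
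\[
\frac{W_S}{W_{\sqrt{1-z}}}\prod_{j=1}^m(1+\rho(k_j))=\frac{\det\big(k_j^l+\rho(k_j)(-k_j)^l\big)}{\Delta(k)}=\sum_J\rho_J\frac{\Delta(k^J)}{\Delta(k)},
\]
where $k^J$ is $k$ with the signs of the entries in $J$ reversed. The last sum is $U(k)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

We work in the exterior algebra of $\mathbb R^m$, with basis $\mathbf u_1,\dots,\mathbf u_m$. Write $\mathbf u_J$ for the increasing product over $J$, and $[\,\cdot\,]$ for the coefficient of $\mathbf u_1\wedge\dots\wedge\mathbf u_m$. For an interval $B\subset(0,\infty)$ define
\[
\mathbf v(y):=\sum_j2k_je^{-2k_jy}\mathbf u_j,\qquad
Z_B:=1+\sum_{p=1}^m\ \int_{y_1>\dots>y_p,\ y_i\in B}\mathbf v(y_1)\wedge\dots\wedge\mathbf v(y_p)\,\dd y .
\]
Splitting the variables at $T$ gives $Z_{(0,\infty)}=Z_{(T,\infty)}\wedge Z_{(0,T]}$. For a function $f$ put
\[
\mathbf a_f:=\sum_jf(k_j)\mathbf u_j,\qquad
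\mathbf b_f:=\sum_{i<j}f(k_i)f(k_j)\frac{k_j-k_i}{k_j+k_i}\,\mathbf u_i\wedge\mathbf u_j .
\]
With $q(k):=e^{-2Tk}$, de Bruijn's formula \cite{dB} reads
\begin{equation}\label{eq:dB}
Z_{(T,\infty)}=(1+\mathbf a_q)\wedge e^{\mathbf b_q},\qquad T\ge0 .
\end{equation}
Indeed, $\partial_T\mathbf a_q=-\mathbf v(T)$ and $\partial_T\mathbf b_q=-\mathbf a_q\wedge\mathbf v(T)$, so both sides solve $\partial_TZ=-Z\wedge\mathbf v(T)$, and both tend to $1$ as $T\to\infty$.

Put $\Pi_J:=\prod_{i<j,\ i,j\in J}\frac{k_j-k_i}{k_j+k_i}$. Schur's identity states that the Pfaffian of $\big(\frac{k_j-k_i}{k_j+k_i}\big)_{i,j\in J}$ equals $\Pi_J$ for even $|J|$. The version for odd $|J|$ follows by adjoining a variable $k_{m+1}\to\infty$. Consequently
\[
Z_{(0,\infty)}=\sum_J\Pi_J\mathbf u_J,\qquad
Y:=(1+\mathbf a_\rho)\wedge e^{-\mathbf b_\rho}=\sum_J(-1)^{\binom{|J|}2}\rho_J\Pi_J\mathbf u_J .
\]
Since $\Pi_{\{1,\dots,m\}}=[\mathbf u_J\wedge\mathbf u_{J^c}]\,\Pi_J\Pi_{J^c}\prod_{i\in J,j\notin J}\frac{k_j-k_i}{k_j+k_i}$, we obtain
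\begin{equation}\label{eq:U}
U(k)=\frac{[Y\wedge Z_{(0,\infty)}]}{[Z_{(0,\infty)}]}=\frac{[Y\wedge Z_{(T,\infty)}\wedge Z_{(0,T]}]}{[Z_{(0,\infty)}]} .
\end{equation}

Now we use the particular form of $\rho$. For $i<j$, the coefficients of $\mathbf u_i\wedge\mathbf u_j$ in $\mathbf b_q-\mathbf b_\rho$ and in $\mathbf a_\rho\wedge\mathbf a_q$ are both equal to
\[
q(k_i)q(k_j)\,\frac{2c(k_j-k_i)}{(1+ck_i)(1+ck_j)} .
\]
Thus $e^{\mathbf b_q-\mathbf b_\rho}=1+\mathbf a_\rho\wedge\mathbf a_q$, and \eqref{eq:dB} yields
\begin{equation}\label{eq:key}
Y\wedge Z_{(T,\infty)}=1+(\mathbf a_\rho+\mathbf a_q)+2\,\mathbf a_\rho\wedge\mathbf a_q .
\end{equation}
Let $Q(y):=\PP(T'<y)$. We have $\int_T^\infty Q(y)2ke^{-2ky}\dd y=q(k)/(1+ck)$, so
\[
\mathbf a_q=\int_T^\infty\mathbf v(y)\,\dd y,\qquad \mathbf a_\rho=\int_T^\infty(2Q(y)-1)\mathbf v(y)\,\dd y .
\]
The right side of \eqref{eq:key} is therefore
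\[
1+\int_{y_1>T}2Q(y_1)\mathbf v(y_1)\,\dd y_1+\int_{y_1>y_2>T}4\big(Q(y_1)-Q(y_2)\big)\mathbf v(y_1)\wedge\mathbf v(y_2)\,\dd y_1\dd y_2 .
\]
For $y_1>\dots>y_m>0$, let $\Psi(y)$ be $1$, $2Q(y_1)$, $4(Q(y_1)-Q(y_2))$ or $0$, according as the number of coordinates above $T$ is $0$, $1$, $2$ or larger. Then \eqref{eq:U} becomes
\[
U(k)=\frac{\int\Psi(y)\det(e^{-2k_jy_i})\,\dd y}{\int\det(e^{-2k_jy_i})\,\dd y},
\]
with both integrals over $y_1>\dots>y_m>0$.

Divide both integrands by $\Delta(k)$, by taking divided differences in $k$. For $k_j\ge1/2$ the entries of order $l$ are bounded by $(2y_i)^le^{-y_i}$, and they tend to $(-2y_i)^le^{-2y_i}/l!$ as the $k_j$ tend to $1$. By dominated convergence, $U(k)$ tends to the mean of $\Psi$ under the density proportional to $\prod_{i<j}(y_i-y_j)\prod_ie^{-2y_i}$. This is the joint eigenvalue density of $X^{\mathsf T}X/4$, and the mean of $\Psi$ is the bracket in \eqref{eq:exact}. Since $(1+\rho(1))^{-1}=(1+\varphi^0_0)/2$ by \eqref{eq:S}, Proposition \ref{prop:alt} completes the proof. \hfill$\square$

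\subsection{Proof of Proposition \ref{prop:TW}}

By Soshnikov \cite{Sosh} (see also \cite[Theorem 1.4]{RRV}), the vector $((y_i-m)/\sigma_m)_{i\le3}$ converges in law to $(\chi_i)_{i\le3}$. The limit has continuous marginals, so the convergence of probabilities is uniform over all products of three intervals. Given $\mathfrak e$, each event in \eqref{eq:exact} is such a product. Hence the bracket in \eqref{eq:exact} differs from $\mathcal F((T-m)/\sigma_m,c/(2\sigma_m))$ by $o(1)$, uniformly in $T$ and $c$. The bracket is at most $4$. For $T\ge\log m$ we have $|\rho(1)|\le m^{-2}$, so the prefactor $(1+\rho(1))^{-m}$ is $1+O(1/m)$. This proves \eqref{eq:TW}.

The two uniform limits in $b$ follow from
\[
|\mathcal F(s,b)-\mathcal F(s,0)|\le4\sum_{i=1}^2\PP(s<\chi_i\le s+b\mathfrak e),\qquad
0\le\mathcal F(s,b)-F_1(s)\le4\,\PP(b\mathfrak e<\chi_1-\chi_3).
\]
To identify $\mathcal F(s,0)$, superpose two independent copies of $\{4y_i\}$. By Forrester and Rains \cite{FR}, the second largest point has the law of the largest eigenvalue $\ell_m$ of the $m\times m$ Laguerre unitary ensemble with weight $e^{-y}$. That is,
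\[
\PP(\ell_m\le4T)=\PP(y_1\le T)\big(\PP(y_1\le T)+2\,\PP(y_2\le T<y_1)\big).
\]
For $T=m+s\sigma_m$ the left side tends to $F_2(s)$ by Johansson \cite{Joh}. Hence $F_2(s)=F_1(s)\mathcal F(s,0)$. \hfill$\square$

\section{Spectral measures and the periodic Riccati equation}\label{sec:S}

In this section $c$ is fixed, $\ii=\sqrt{-1}$, and $\|\cdot\|_1$ is the trace norm. The letter $A$ denotes constants that depend at most on $c$.

For $0<T<\infty$ put $\theta(\xi):=T\xi+\arctan(c\xi)$, so that $\rho(-\ii\xi)=e^{2\ii\theta(\xi)}$ for real $\xi$. Define $\xi_j$ by $\theta(\xi_j)=\pi(j+\frac12)$, $j\ge0$. Let $\mu_T$ be the measure with mass $w_j:=\pi/\theta'(\xi_j)$ at $\xi_j$, and let $\mu_\infty$ be Lebesgue measure on $(0,\infty)$. Since $T\le\theta'\le T+c$,
\begin{equation}\label{eq:nodes}
\frac{\pi}{T+c}\le\frac{\xi_j}{j+\frac12}\le\frac\pi T,\qquad
\frac\pi{T+c}\le w_j\le\frac\pi T,\qquad \sum_j\xi_j^{-2}\le\frac{(T+c)^2}2 .
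\end{equation}
We also set
\[
g(\xi):=(1+\xi^2)^{-N},\qquad \Gamma(\xi):=\frac{g(\xi)}{1-g(\xi)} .
\]
For $\xi>0$ we have $g\le\Gamma\le1/(N\xi^2)$.

\begin{prop}\label{prop:quad}
Let $F$ be an even rational function, scalar or matrix valued, which is $O(\xi^{-2})$ at infinity and has no pole in a strip $|\operatorname{Im}\xi|\le\eta$, $\eta>0$. For $0<T<\infty$,
\begin{equation}\label{eq:quad}
\Big\|\int F\,\dd\mu_T-\int F\,\dd\mu_\infty\Big\|_1\le\frac1{e^{2T\eta}-1}\int_{\mathbb R}\|F(u+\ii\eta)\|_1\,\dd u .
\end{equation}
For $0<T\le\infty$ and $k>0$,
\begin{equation}\label{eq:St}
\int\frac{\mu_T(\dd\xi)}{\xi^2+k^2}=\frac\pi{2k}\,\frac{1-\rho(k)}{1+\rho(k)} .
\end{equation}
Moreover, for $l\ge1$ and for $1\le l\le N-1$, respectively,
\begin{equation}\label{eq:mom}
\varphi^l_0=-\frac2\pi\int\frac{\xi^2\,\mu_T(\dd\xi)}{(1+\xi^2)^{l+1}},\qquad
\phi^l_0=-\frac2\pi\int\frac{\xi^2(1+\Gamma(\xi))\,\mu_T(\dd\xi)}{(1+\xi^2)^{l+1}} .
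\end{equation}
\end{prop}

\begin{proof}
The function $H(\xi):=(1-\rho(-\ii\xi))/(1+\rho(-\ii\xi))$ is odd and meromorphic, and equals $-\ii\tan\theta$ on $\mathbb R$. Its only poles are $\pm\xi_j$, with residues $\ii w_j/\pi$. Integrate $FH$ around the strip. The vertical sides can be chosen so that $\rho(-\ii\xi)=e^{-2T\operatorname{Im}\xi}(1+o(1))$ on them, and then their contribution vanishes. We obtain
\[
\int F\,\dd\mu_T=\frac12\int_{\mathbb R+\ii\eta}FH\,\dd\xi,\qquad\text{while}\qquad \int F\,\dd\mu_\infty=\frac12\int_{\mathbb R+\ii\eta}F\,\dd\xi .
\]
On this line $|H-1|\le2/(e^{2T\eta}-1)$, which gives \eqref{eq:quad}. For \eqref{eq:St}, take $F=(\xi^2+k^2)^{-1}$ and $\eta<k$, and close the contour upward.

By \eqref{eq:S} and \eqref{eq:St}, $S(z)=\frac2\pi\int\big(1-\frac{\xi^2}{1+\xi^2-z}\big)\dd\mu_T$ for $0\le z<1$. Expanding in $z$ gives the formula for $\varphi^l_0$, and also $\sum_l|\varphi_0^l|<\infty$. Then \eqref{eq:DFT} gives $\phi^l_0=\sum_{p\ge0}\varphi_0^{l+pN}$, and we sum the geometric series.
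\end{proof}

As a first application, take $F=\xi^2(1+\xi^2)^{-j-2}$ and $\eta=(j+2)^{-1/2}$. Since $|1+(u+\ii\eta)^2|\ge1-\eta^2+u^2$, the last integral in \eqref{eq:quad} is $O((j+2)^{-3/2})$, which is the order of $4^{-j}C_j$. Thus
\begin{equation}\label{eq:entry}
\Big|\frac{C_j(T)}{C_j}-1\Big|\le\frac{A}{e^{2T/\sqrt{j+2}}-1}.
\end{equation}

By \eqref{eq:mom}, $D_m(T)$ and $D_m^N(T)$ are the same positive multiple of the Gram determinants of the functions $\xi(1+\xi^2)^{-i-1-r/2}$, $0\le i<n$, for the measures $\mu_T$ and $(1+\Gamma)\mu_T$. In particular both are positive. Let $V_m$ be the span of these functions, so that $V_m\subset V_{m+2}$. With $\alpha:=\arctan\xi$, the functions
\[
h_p(\xi):=\frac2{\sqrt\pi}\cos\alpha\,\sin(p\alpha),\qquad p\in\mathcal I_m:=\{m-1,m-3,\dots\}\cap(0,\infty),
\]
form a basis of $V_m$ which is orthonormal for $\mu_\infty$. Each product $h_ph_{p'}$ is even and rational, vanishes at $0$, is $O(\xi^{-2})$ at infinity, and has poles only at $\pm\ii$. Put $M_T[f]:=\big(\int h_ph_{p'}f\,\dd\mu_T\big)_{p,p'\in\mathcal I_m}$. Then
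\begin{equation}\label{eq:R}
R(T):=\frac{D_m^N(T)}{D_m(T)}=\frac{\det M_T[1+\Gamma]}{\det M_T[1]} .
\end{equation}
For $T<\infty$, let $P_m$ be the orthogonal projection of $L^2(\mu_T)$ onto $V_m$. Multiplication by $g$ or by $\Gamma$ is a trace class operator on $L^2(\mu_T)$, and
\begin{equation}\label{eq:holes}
R(T)=\det(I+P_m\Gamma)=\frac{\det\big(I-(I-P_m)g\big)}{\det(I-g)} .
\end{equation}
The operator $\widetilde P_m:=\sum_ph_p\otimes h_p$ has range $V_m$, and its nonzero eigenvalues are those of $M_T[1]$. Hence $\|\widetilde P_m-P_m\|_1=\|M_T[1]-I\|_1$.

\begin{prop}\label{prop:est}
There are constants $m_0$, $x_0$ and a sequence $\delta_m\to0$ with the following properties.

{\rm(a)} $\|\widetilde P_m-P_m\|_1\le\delta_m\le1/4$ for $m\ge m_0$ and $T\ge m+m^{2/5}$.

{\rm(b)} $|\log R(m+x\sqrt N)-\log R(\infty)|\le A(e^{-2x}+\delta_m)$ for $m_0\le m\le N$ and $x\ge x_0$.

{\rm(c)} $0\le\log R(T)\le Am^2/N$ for $2\le m\le N$ and $T>0$.
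\end{prop}

\begin{proof}
Let $\operatorname{Im}\xi=\eta\in(0,\frac12]$ and $B:=|e^{-2\ii\alpha}|=|1-\ii\xi|/|1+\ii\xi|$. Then
\[
1<B\le\frac{1+\eta}{1-\eta}\le e^{2\eta+\eta^3},\qquad |h_p(\xi)|^2\le\frac{4B^p}{\pi|1+\xi^2|},\qquad |1+\xi^2|(B-B^{-1})=4\eta .
\]
The sum $\sum_{p\in\mathcal I_m}B^p$ is at most $mB^m/2$, and also at most $B^m/(B-B^{-1})$. Therefore
\begin{equation}\label{eq:CD}
\big\|\big(h_p(\xi)h_{p'}(\xi)\big)_{p,p'}\big\|_1=\sum_p|h_p(\xi)|^2\le e^{2m\eta+m\eta^3}\min\Big\{\frac m{|1+\xi^2|},\frac1\eta\Big\}.
\end{equation}

(a) Use \eqref{eq:quad} and the first bound in \eqref{eq:CD} with $\eta=m^{-1/3}$. This gives the claim with $\delta_m=Am\exp(-2m^{1/15})$.

(b) Write $\xi=v/\sqrt N$ with $|\operatorname{Im}v|\le1$ and $u=\operatorname{Re}v$. For $|u|\ge2$ we have $|1+v^2/N|^N\ge u^2$, so $|\Gamma|\le1/(u^2-1)$. On the rectangle $|u|\le2$, the function $((1+v^2/N)^N-1)/v^2$ converges uniformly to $(e^{v^2}-1)/v^2$, which has no zero there. So, for large $N$, the functions $h_ph_{p'}\Gamma$ have no pole in $|\operatorname{Im}\xi|\le\eta:=N^{-1/2}$, and the integral of $|\Gamma|$ along $\mathbb R+\ii\eta$ is at most $A\eta$.

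Let $T=m+x\sqrt N$ with $x\ge1$. By \eqref{eq:quad}, the second bound in \eqref{eq:CD}, and (a),
\[
\|M_T[1+\Gamma]-M_\infty[1+\Gamma]\|_1\le Ae^{-2x}+\delta_m .
\]
We have $M_\infty[1+\Gamma]\ge M_\infty[1]=I$, and $|\log\det(I+M)|\le2\|M\|_1$ when $\|M\|_1\le1/2$. Now (b) follows from \eqref{eq:R}.

(c) By \eqref{eq:holes}, $0\le\log R(T)\le\tr(P_m\Gamma)\le N^{-1}\tr(P_m\xi^{-2})$. It suffices to show $\tr(P_m\xi^{-2})\le Am^2$, and since $P_m\le P_{m+2}$ we may assume $m\ge m_0$. For $T\le2m$ this follows from \eqref{eq:nodes}. For $T\ge2m$, part (a) gives $P_m\le2\widetilde P_m$. Also
\[
h_p(\xi)^2\le\frac4\pi\min(m^2\xi^2,1)\le\frac8\pi\,\frac{\xi^2}{\xi^2+m^{-2}} .
\]
Using \eqref{eq:St} with $k=1/m$, where $|\rho(k)|\le e^{-4}$, we get $\tr(P_m\xi^{-2})\le8m^2$.
\end{proof}

Next we treat the denominator of \eqref{eq:holes}.

\begin{prop}\label{prop:den}
As $a\to\infty$,
\begin{equation}\label{eq:L}
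\mathcal L(a):=-\log E_a(a)=\kappa a-\log2+o(1).
\end{equation}
If $N\to\infty$, $T=O(N)$ and $a=T/\sqrt N$, then $\det(I-g)/E_a(a)\to1$.
\end{prop}

\begin{proof}
The eigenvalues of $K_a$ on $L^2(0,a)$ are $e^{-u_j^2}$. Hence $\mathcal L(a)=\sum_j\ell(u_j)$, where $\ell(u):=-\log(1-e^{-u^2})$ and $\int_0^\infty\ell=\pi\kappa$. Write $\ell(u)=\log(1+u^{-2})+\ell_0(u)$. The first term contributes $\log\cosh a$ to the sum. The function $\ell_0$ is smooth on $[0,\infty)$, has integral $\pi(\kappa-1)$, and $\ell_0''$ is integrable. By the midpoint rule it contributes $(\kappa-1)a+O(1/a)$. This proves \eqref{eq:L}. It also shows that $\mathcal L$, with $\mathcal L(0):=0$, is uniformly continuous on $[0,\infty)$.

Let $a':=(T+c)/\sqrt N$. By \eqref{eq:nodes}, $\sum_j\ell(\sqrt N\xi_j)$ lies between $\mathcal L(a)$ and $\mathcal L(a')=\mathcal L(a)+o(1)$. Since $0\le u^2-N\log(1+u^2/N)\le u^4/(2N)$, the mean value theorem gives, for $N\ge3$,
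\[
0\le-\log\big(1-g(u/\sqrt N)\big)-\ell(u)\le\frac{u^4}{2N((1+u^2/3)^3-1)}\le\frac A{N(1+u^2)} .
\]
Summed over $u=\sqrt N\xi_j$, these errors are at most $Aa'/N$, which tends to $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ring}}

Put $\mathcal R(a,x):=E_a(x)/E_a(a)$. It suffices to prove $R(T)/\mathcal R(a,x)\to1$ along sequences $N\to\infty$ on which $a\to a_*$ and $x\to x_*$ in $[0,\infty]$, and $m$ is either bounded or tends to infinity. We pass to further subsequences without comment.

\medskip
\noindent\emph{Case 1: $m\to\infty$ and $x_*<\infty$.} Here $T=O(N)$. By \eqref{eq:holes} and Proposition \ref{prop:den}, we must show that
\begin{equation}\label{eq:goal}
\det\big(I-(I-P_m)g\big)/E_a(x)\to1 .
\end{equation}
If $a_*=0$, then $\tr g\le(T+c)^2/(2N)$ and $\tr K_a\le a^2/2$ tend to $0$, so both determinants tend to $1$. Assume now $a_*>0$, so that $T\to\infty$.

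For a smooth odd function $\psi$ define the kernel
\[
L_\psi(u,v):=\frac{\sin(\psi(u)-\psi(v))}{\pi(u-v)}+\frac{\sin(\psi(u)+\psi(v))}{\pi(u+v)},
\]
and write $L_x$ when $\psi(u)=xu$. Since $L_x(u,v)=\frac2\pi\int_0^x\cos(su)\cos(sv)\,\dd s$, Sylvester's identity gives
\begin{equation}\label{eq:Syl}
E_a(x)=\det(I-L_x)_{L^2(e^{-u^2}\lambda_a)} .
\end{equation}

Suppose first that $T\ge m+m^{2/5}$. With $\alpha_j=\arctan\xi_j$, summing the trigonometric series gives
\[
\sum_ph_p(\xi_i)h_p(\xi_j)=\frac{\sin m(\alpha_i-\alpha_j)}{\pi(\xi_i-\xi_j)}-\frac{\sin m(\alpha_i+\alpha_j)}{\pi(\xi_i+\xi_j)} .
\]
Take $\psi:=\theta-m\arctan$, so that $m\alpha_j=\pi(j+\frac12)-\psi(\xi_j)$. It follows that $I-\widetilde P_m$ has the kernel $(-1)^{i+j}L_\psi(\xi_i,\xi_j)$ with respect to $\mu_T$. On the diagonal this uses $1/w_j=\theta'(\xi_j)/\pi$. After rescaling,
\begin{equation}\label{eq:resc}
\det\big(I-(I-\widetilde P_m)g\big)=\det(I-L_{\psi_N})_{L^2(\nu_N)},
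\end{equation}
where $\psi_N(u):=\psi(u/\sqrt N)$ and $\nu_N$ has mass $\sqrt Nw_jg(\xi_j)$ at $\sqrt N\xi_j$.

Since $m\le N$,
\begin{equation}\label{eq:psi}
x\le\psi_N'(u)\le x+(u^2+c)/\sqrt N .
\end{equation}
Thus $L_{\psi_N}\to L_{x_*}$ locally uniformly, and $L_{\psi_N}(u,v)/((1+u^2)(1+v^2))$ is uniformly bounded. Also $g(u/\sqrt N)\to e^{-u^2}$ locally uniformly, and $g(u/\sqrt N)\le(1+u^2/4)^{-4}$ for $N\ge4$. Together with \eqref{eq:nodes}, this shows that the finite measures $(1+u^2)^2\nu_N$ converge weakly to $(1+u^2)^2e^{-u^2}\lambda_{a_*}$.

Each term of the Fredholm series of \eqref{eq:resc} therefore converges. By Hadamard's inequality the $p$-th term is at most $p^{p/2}e^{O(p)}/p!$, uniformly in $N$. So \eqref{eq:resc} tends to $E_{a_*}(x_*)>0$. The same argument applied to \eqref{eq:Syl} gives
\begin{equation}\label{eq:cont}
E_a(x)\to E_{a_*}(x_*)\quad\text{whenever } a\to a_*\in(0,\infty],\ x\to x_*<\infty .
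\end{equation}

By Proposition \ref{prop:est}(a) and \eqref{eq:psi}, the positive operator $g^{1/2}(I-P_m)g^{1/2}$ has trace
\begin{equation}\label{eq:tr}
\tr\big((I-P_m)g\big)\le\delta_m+\int L_{\psi_N}(u,u)\,\nu_N(\dd u)=\delta_m+O\Big(\frac{T-m+1}{\sqrt N}\Big),
\end{equation}
which is bounded. The Fredholm determinant is uniformly continuous on trace norm bounded sets. Hence we may replace $\widetilde P_m$ by $P_m$ in the limit of \eqref{eq:resc}, and \eqref{eq:goal} follows.

Suppose next that $T<m+m^{2/5}$. Then $x_*=0$, and $E_a(x)\to1$ by \eqref{eq:cont}. Let $m'$ be the largest integer with the parity of $m$ such that $m'+(m')^{2/5}\le T$. Then $m'\le m-2$, $m'\to\infty$ and $T-m'\le2+N^{2/5}$. Since $P_{m'}\le P_m$, the bound \eqref{eq:tr} for $m'$ shows that $\tr((I-P_m)g)\to0$. This proves \eqref{eq:goal} again.

\medskip
\noindent\emph{Case 2: the remaining sequences.} Fix $\beta>0$ and $x\ge0$. Along $m=\lceil\beta\sqrt N\rceil$, $T=m+x\sqrt N$, Case 1 and \eqref{eq:cont} give $R(T)\to\mathcal R(\beta+x,x)$. Parts (b) and (c) of Proposition \ref{prop:est} pass to this limit:
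\begin{equation}\label{eq:inherit}
0\le\log\mathcal R(\beta+x,x)\le A\beta^2,\qquad
\Big|\log\frac{\mathcal R(\beta+x,x)}{\mathcal R(\beta+x_1,x_1)}\Big|\le Ae^{-2x_1}\quad(x\ge x_1\ge x_0),
\end{equation}
with $A$ independent of $\beta$.

If $m$ is bounded, then $a-x=\min(m,T)/\sqrt N\to0$. So both $R(T)$ and $\mathcal R(a,x)$ tend to $1$, by (c) and \eqref{eq:inherit}. If $m\to\infty$ and $x_*=\infty$, fix $x_1\ge x_0$ and compare with the horizon $m+x_1\sqrt N$, which is covered by Case 1. By (b) and \eqref{eq:inherit} with $\beta=m/\sqrt N$,
\[
\limsup\big|\log\big(R(T)/\mathcal R(a,x)\big)\big|\le Ae^{-2x_1}.
\]
Letting $x_1\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:two}}

(i) Sufficiency is Proposition \ref{prop:est}(c). For necessity, \eqref{eq:R} gives
\[
R(\infty)-1\ge\tr M_\infty[g]=\frac4\pi\sum_{p\in\mathcal I_m}\int_0^{\pi/2}\sin^2(p\alpha)\cos^{2N}\alpha\,\dd\alpha .
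\]
For $p\le\sqrt N$ and $\alpha\le N^{-1/2}$ the integrand is at least $p^2\alpha^2/16$, so each such integral is at least $p^2/(48N^{3/2})$. Hence $R(\infty)-1$ stays away from $0$ along any subsequence on which $m/\sqrt N$ does.

(ii) For fixed $x\ge0$, Proposition \ref{prop:ring}, \eqref{eq:L} and \eqref{eq:cont} give
\[
\log R(m+x\sqrt N)-\kappa m/\sqrt N-\kappa_0\longrightarrow\log\Lambda(x).
\]
By Proposition \ref{prop:est}(b), every limit point of $\log R(\infty)-\kappa m/\sqrt N-\kappa_0$ lies within $Ae^{-2x}$ of $\log\Lambda(x)$, for all $x\ge x_0$. For $m=N$ this sequence tends to $0$, by the direct computation \eqref{eq:full} in the Appendix. Hence $\Lambda(x)\to1$ as $x\to\infty$. It follows that the sequence tends to $0$ whenever $m/\sqrt N\to\infty$. Since $R(\infty)=D^N_m(\infty)$, this is the first claim.

The left side of \eqref{eq:two} is $D_m(T)R(T)/R(\infty)$, and Proposition \ref{prop:TW} describes the bounded factor $D_m(T)$. We argue along subsequences. If $T\ge m-m^{2/5}$, then $a=m/\sqrt N+x+o(1)$, and $R(T)/R(\infty)=\Lambda(x)+o(1)$. This follows from Proposition \ref{prop:ring}, \eqref{eq:L} and \eqref{eq:cont} when $x$ is bounded, and from Proposition \ref{prop:est}(b) when $x\to\infty$. If $\log m\le T<m-m^{2/5}$, then $R(T)/R(\infty)$ is bounded, by Proposition \ref{prop:ring} and $\mathcal L(a)\le\kappa a+O(1)$. In this case $s=(T-m)/\sigma_m\to-\infty$ and $\mathcal F(s,0)\le2\PP(\chi_2\le s)\to0$, so both sides of \eqref{eq:two} tend to $0$. \hfill$\square$

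\medskip

By \eqref{eq:entry}, the entries of $D_m(T)$ are relatively close to the Catalan numbers as soon as $T\gg\sqrt m$. Propositions \ref{prop:TW} and \ref{prop:two}(i) show that the identity \eqref{eq:one} is restored much later.

\begin{cor}
Fix $c\ge0$ and $\vartheta>0$, and let $T=\vartheta m$ with $m\to\infty$. Then $\max_{j\le m-2}|C_j(T)/C_j-1|\to0$. However, $D_m(T)$ tends to $0$ if $\vartheta<1$, to $F_2(0)/F_1(0)$ if $\vartheta=1$, and to $1$ if $\vartheta>1$. The periodic determinant $D^N_m(T)$ has the same limits when $m^2/N\to0$.
\end{cor}

\section{Appendix}

\subsection{The stationary determinant of full size}

We show that, with $k_j=\sqrt{1-e^{2\pi\ii j/N}}$,
\begin{equation}\label{eq:full}
D^N_N(\infty)=\prod_{1\le i<j\le N}\frac2{k_i+k_j}=\exp\big(\kappa\sqrt N+\kappa_0+O(N^{-1/2})\big).
\end{equation}
Take $m=N$ and $f=\sqrt{1-z}$ in the proof of Proposition \ref{prop:alt}. For any distinct nodes in the closed unit disc, $W_f/\Delta(z)=\pm\prod_{i<j}(k_i+k_j)^{-1}$. At the $N$-th roots of unity, \eqref{eq:DFT} gives $z^pf(z)=\sum_{l=0}^{N-1}\phi_0^{l-p}z^l$. So there $W_f/\Delta(z)$ equals $\pm\det(\phi_0^{i+j+r+1})$, with the sign of \eqref{eq:W}. Dividing by the limit \eqref{eq:W}, in which all $k_j$ equal $1$, and using \eqref{eq:one}, we obtain the first equality.

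For the second, let $d_p:=4^{-p}\binom{2p}p$, so that $d_p=(\pi p)^{-1/2}(1+O(1/p))$ for $p\ge1$. For $|z|,|z'|<1$,
\[
\log\frac2{\sqrt{1-z}+\sqrt{1-z'}}=\sum_{(p,p')\ne(0,0)}\frac{d_pd_{p'}}{2(p+p')}z^p(z')^{p'} .
\]
Indeed, both sides vanish at the origin, and $z\partial_z+z'\partial_{z'}$ maps both to $\frac12\big((1-z)^{-1/2}(1-z')^{-1/2}-1\big)$. Let the nodes be the roots of $z^N=t$ with $0<t<1$, so that $\sum_j\log k_j=\frac12\log(1-t)$. Summing over all pairs of nodes and removing the diagonal, we get
\[
\sum_{i<j}\log\frac2{k_i+k_j}=\frac N2\sum_{l\ge1}\frac{d_{lN}}l\,t^l+\frac14\sum_{l\ge1}\frac{t^l}l\Big(N\sum_{p=1}^{l-1}d_{pN}d_{(l-p)N}-1\Big).
\]
The last parenthesis equals $\frac1\pi\sum_{p=1}^{l-1}(p(l-p))^{-1/2}-1+O(N^{-1}l^{-1/2})$, which is $O(l^{-1/2})$. Both series therefore converge absolutely at $t=1$. There the first term is $\kappa\sqrt N+O(N^{-1/2})$ and the second is $\kappa_0+O(1/N)$. Letting $t\uparrow1$ proves \eqref{eq:full}.

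\subsection{The function $E_\infty$ as a gap probability}\label{app:Gin}

Consider a $2n\times2n$ matrix of independent standard real Gaussian variables. By Forrester \cite[Proposition 1]{Forrester}, the probability that it has no eigenvalue in $(-s,s)$ is $\det(I-G)$, where $G$ is the Gram matrix in $L^2(-s,s)$ of the functions $(2\pi)^{-1/4}u^{2j}e^{-u^2/2}/\sqrt{(2j)!}$, $0\le j<n$. As $n\to\infty$, the associated operators increase, in trace norm, to the one with kernel $(2\pi)^{-1/2}e^{-(u^2+v^2)/2}\cosh(uv)$. Restricting to even functions and dilating by $\sqrt2$, we obtain the kernel
\[
K_\infty(u,v)=\frac1{2\sqrt\pi}\big(e^{-(u-v)^2/4}+e^{-(u+v)^2/4}\big)
\]
on $(0,\sqrt2s)$. Thus $E_\infty(x)$ is the limiting probability of no eigenvalue in $(-x/\sqrt2,x/\sqrt2)$.

\end{document}
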